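# A Convergence Criterion for Multiplicative Extensions of the Lawson Algorithm

Claude

*Autonomous unpublished manuscript*

**1. Introduction and Background.** The purpose of this paper is to determine which multiplicative reweighting rules compute best $L_p$ approximations, $2<p\le\infty$, from a Tchebycheff set on a finite point set. In such a rule the new weight at each point is a product of fixed powers of finitely many earlier weights and errors at that point. We take the rule in lowest terms and set aside runs in which an error vanishes exactly. The answer is then that the approximations and the usual lower bounds for the error converge to the right limits, for all problems and all starting weights, if and only if one explicit sequence attached to the rule starts below 1 and decreases monotonically to zero.

The criterion is proved in Section 2. There we also show, for finite $p$, that a locally stable rule which violates it has attracting cycles. Section 3 gives three consequences.

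1. The exact range of convergence of the two-parameter family of Rice and Usow is smaller than they asserted.
2. The classical rule $w=|e|^{p-2}$ can fail for every $p>2$, not only for $p\ge3$.
3. No universally convergent multiplicative $L_\infty$ rule has asymptotic speed as much as twice that of Lawson's.

Section 4 contains a cycle which can be checked by hand.

Let $X=\{x_1,\dots,x_m\}$. Let $V$ be spanned by $n\ge1$ real functions forming a Tchebycheff set on $X$, so that no nontrivial combination of them has $n$ zeros in $X$. Let $f\notin V$. We call $(X,V,f)$ a *problem*. The error of the best $L_p$ approximation to $f$ from $V$ is denoted by $e^*$, and its norm by $\zeta^*$.

Given positive weights $w_i^k$, let $e^k\in f+V$ be the error of the best weighted $L_2$ approximation. It is characterized by
$$\sum w_i^ke_i^k\,\phi(x_i)=0\qquad\text{for all }\phi\in V.\tag{1}$$
Unmarked sums over $i$ extend over $X$. Put $\gamma=1-2/p$. Hölder's inequality gives
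$$\sigma^k=\Big[\sum w_i^k(e_i^k)^2\Big]^{1/2}\Big/\Big[\sum (w_i^k)^{1/\gamma}\Big]^{\gamma/2}\le\zeta^*.\tag{2}$$

The starting point is the following result, due to Lawson [5] for $p=\infty$ and to Rice and Usow [8] for finite $p$.

THEOREM 1 (LAWSON; RICE AND USOW). *Let $w^{k+1}$ be proportional to $(w^k|e^k|)^{(p-2)/(p-1)}$, the exponent being 1 for $p=\infty$. Then $\sigma^k$ is nondecreasing, and the approximations converge to the best $L_p$ approximation on a subset of $X$.*

Rice and Usow considered several changes in this rule, among them
$$w^{k+1}\propto (w^k)^\alpha|e^k|^\beta,\qquad \alpha(p-2)+\beta=p-2.\tag{3}$$
They stated that their proofs apply for all positive $\alpha,\beta$ in (3). The limiting case $\alpha=0$ is the classical method of iteratively reweighted least squares. Its local analysis gives the threshold $p=3$ (see Osborne [7]), and this is commonly quoted as the upper end of its range of convergence, as in [1, §1]. The provably fast methods of [1] and [3] use step control or thresholds, and are not multiplicative rules in our sense.

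For $p=\infty$, Cline [2] established the linear convergence of Lawson's rule. The rules $w^{k+1}\propto w^k|e^k|^\beta$ are instances of the multiplicative algorithm for optimal designs. Yu [10] proved its monotonicity in the range corresponding to $0<\beta\le2$; see also Zhang and Han [11].

Our sufficiency proof develops the Hölder and finite-limit-set arguments of [5] and [8]. The use of cycles to exclude convergence or acceleration comes from the work on the heavy-ball method in [4] and [6]. A related alternative, between periodic counterexamples and positive multipliers, occurs in control theory [9]. We know of no earlier necessary and sufficient condition for reweighting rules with memory, or for (3). The proofs below do not use Theorem 1.

**2. Multiplicative Rules for $L_p$ Approximation.** Fix $r\ge1$ and real numbers $\alpha_j,\beta_j$. Choose positive weights $w^1,\dots,w^r$ arbitrarily and continue as follows.

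a. *$e^k$ is the error of the best $L_2$ approximation with weights $w^k$.*

b. *For $k>r$,*
$$w_i^k\propto\prod_{j=1}^r (w_i^{k-j})^{\alpha_j}\,|e_i^{k-j}|^{\beta_j}.\tag{4}$$

The factors of proportionality affect neither $e^k$ nor $\sigma^k$. A *run* is an infinite sequence produced in this way with all $e_i^k\ne0$. A run *converges* if $e^k\to e^*$ and $\sigma^k\to\zeta^*$. The rule is *universally convergent* if every run of every problem converges.

Set
$$A(z)=1-\sum_j\alpha_jz^j,\qquad B(z)=\sum_j\beta_jz^j,\qquad D=2A+B,$$
$$G(z)=B(z)/D(z)=\sum_{j\ge1}g_jz^j.$$
We let $z$ act on sequences by $(z\xi)_k=\xi_{k-1}$. Then (4) reads $A\log w=B\log|e|$, up to terms independent of $i$.

We call (4) an *$L_p$ rule* if $D(1)\neq0$ and $G(1)=\gamma$. For finite $p$ this says that its stationary weights are proportional to $|e|^{p-2}$. For $p=\infty$ it says that $|e|$ is constant at a stationary point with positive weights.

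The rule is *reduced* if $A$ and $B$ have no common zero and are not both polynomials in $z^t$ for any $t\ge2$. Cancelling a common factor gives a shorter rule, and a rule in $z^t$ merely interleaves $t$ independent iterations. Throughout this section (4) is a reduced $L_p$ rule and $2<p\le\infty$.

The criterion is
$$1>g_1\ge g_2\ge g_3\ge\cdots,\qquad g_j\to0.\tag{M}$$
For Lawson's rule, $g_j=2^{-j}$.

Five lemmas lead to the main theorem. The first two concern sufficiency. For a given run write
$$S^k=\sum w_i^k(e_i^k)^2,\qquad u_i^k=w_i^k(e_i^k)^2/S^k,$$
and put $u_i^k=1/m$ for $k\le0$. Each $u^k$ is a probability vector and is unchanged by rescaling $w^k$. Under (M) the numbers $\pi_0=1-g_1$ and $\pi_j=g_j-g_{j+1}$, $j\ge1$, are nonnegative and sum to 1. We then define
$$v_i^k=\prod_{j\ge0}(u_i^{k-j})^{\pi_j}.$$

LEMMA 1. *Assume* (M). *The weights of any run can be rescaled so that*
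$$\log w_i^k=\sum_{j\ge1}g_j\log u_i^{k-j}+\eta_i^k,\tag{5}$$
*where $\eta_k=\max_i|\eta_i^k|$ decays geometrically. With this scaling, $S^k$ tends to a limit $S>0$, and $u^{k+1}-u^k\to0$ and $v^k-u^k\to0$.*

*Proof.* Since $g_j\to0$, the rational function $G$ has no pole in $|z|\le1$. As $B$ and $D$ have no common zero, $D$ has no zero there. Hence $g_j$ decays geometrically and $\sum_j g_j=\gamma$.

Substituting $2\log|e|=\log u-\log w+\log S^k$ in (4) gives $D\log w=B\log u$, up to terms independent of $i$. The series in (5) satisfies this recurrence exactly. If we define $\eta_i^k$ by (5), the differences $\eta_i^k-\eta_1^k$ therefore satisfy the homogeneous recurrence and decay geometrically. We rescale $w^k$ to make $\eta_1^k=0$.

The inequality of the arithmetic and geometric means, with weights $g_j/\gamma$, together with (2), now gives
$$\Big[\sum(w_i^k)^{1/\gamma}\Big]^\gamma\le\exp\eta_k,\qquad S^k\le(\zeta^*)^2\exp\eta_k.\tag{6}$$
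From (5) we also have
$$u_i^kw_i^k/w_i^{k+1}=v_i^k\exp(\eta_i^k-\eta_i^{k+1}).\tag{7}$$
Put $Q_k=\sum(u_i^{k+1}v_i^k)^{1/2}$. Since $e^{k+1}-e^k\in V$, equations (1) and (7) yield
$$S^k=\sum w_i^ke_i^ke_i^{k+1}\le (S^kS^{k+1})^{1/2}\,Q_k\exp\tfrac12(\eta_k+\eta_{k+1}).$$
That is,
$$\log S^{k+1}\ge\log S^k-2\log Q_k-\eta_k-\eta_{k+1}.\tag{8}$$

The term $(u_i^{k+1}v_i^k)^{1/2}$ is a weighted geometric mean of $u_i^{k+1},u_i^k,\dots$, in which the first two exponents are at least $\pi_0/2$. Separate the factor $[(u_i^{k+1}u_i^k)^{1/2}]^{\pi_0}$, apply the inequality of the means, and sum over $i$. This gives
$$Q_k\le1-\frac{\pi_0}{2}\sum\Big(\sqrt{u_i^{k+1}}-\sqrt{u_i^k}\Big)^2.$$
In particular $Q_k\le1$. By (6), (8) and the summability of $\eta_k$, the sequence $S^k$ has a positive limit and $Q_k\to1$. Since $\pi_0>0$, it follows that $u^{k+1}-u^k\to0$. Finally $\sum v_i^k\le1$, so
$$\sum\Big(\sqrt{u_i^{k+1}}-\sqrt{v_i^k}\Big)^2\le2-2Q_k\to0.\qquad∎$$

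LEMMA 2. *Assume* (M). *In any run, $e^k$ tends to a limit $e$. If $I$ is the support of a limit point of $\{u^k\}$, then $e$ is the error of the best $L_p$ approximation on $I$, and its norm on $I$ is $\sqrt S$.*

*Proof.* Use the scaling of Lemma 1. The weights are bounded by (6). By Cramer's rule and the Cauchy–Binet formula, every weighted least-squares approximation is a convex combination of the interpolants of $f$ at $n$ points of $X$. Hence the errors are bounded too.

Take any subsequence on which $u^k,w^k,e^k,e^{k+1}$ have limits $u,w,e,e'$, and let $I$ be the support of $u$. Then $w_ie_i^2=Su_i$. The vector $y_i=w_ie_i$ has support $I$ and annihilates $V$. The Tchebycheff property shows that $I$ has at least $n+1$ points.

Let $i\in I$. For every fixed integer $j$, Lemma 1 and (7) give $u_i^{k+j}\to u_i$ and $w_i^{k+j}\to w_i$ along the subsequence. By (5), $D\log w-B\log u\to0$. Passing to the limit gives $D(1)\log w_i=B(1)\log u_i$, that is, $w_i=u_i^\gamma$. Thus, with $1/p+1/q=1$,
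$$|e_i|=\sqrt S\,u_i^{1/p},\qquad |y_i|=\sqrt S\,u_i^{1/q}\qquad(i\in I).$$

Every $\tilde e\in f+V$ satisfies $\sum_I y_i\tilde e_i=S$. By Hölder's inequality its $L_p$ norm on $I$ is at least $\sqrt S$, with equality only if $\tilde e=e$ on $I$, and hence on $X$. So $e$ is the error of the unique best approximation on $I$. As there are finitely many sets $I$, the sequence $\{e^k\}$ has finitely many limit points.

Moreover $|e'_i|=|e_i|$ on $I$, because $u_i^{k+1}\to u_i$ and $w_i^{k+1}\to w_i$ there. The uniqueness just proved gives $e'=e$. Consequently $e^{k+1}-e^k\to0$ along the full sequence. A bounded sequence with this property and finitely many limit points converges. ∎

We turn to necessity. Two very small problems restrict the zeros of $A$ and $A+B$.

LEMMA 3. *If the rule is universally convergent, then*
$$A+B\neq0\ \text{ in }|z|\le1,\qquad A\ne0\ \text{ in }|z|<1.\tag{9}$$

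*Proof.* In both problems $V$ consists of the constants.

First let $f=(1,-1)$ and $\xi_k=\log(w_1^k/w_2^k)$. Then $\log|e_1^k/e_2^k|=-\xi_k$. The runs correspond to the real solutions of $(A+B)\xi=0$, and convergence requires $\xi_k\to0$. A zero $z_0$ of $A+B$ with $|z_0|\le1$ gives the solution $\operatorname{Re}z_0^{-k}$, which does not tend to zero.

Next let $f=(1,-1,2,-2)$, with weights of the form $(a_k,a_k,b_k,b_k)$. Then $e^k=f=e^*$, and $\xi_k=\log(b_k/a_k)$ may be any real solution of $A\xi=B(1)\log2$. If $\sigma^k\to\zeta^*$, then $\xi_k$ is bounded below. The recurrence has a solution which is a polynomial in $k$. If $A(z_0)=0$ and $|z_0|<1$, subtracting $\operatorname{Re}z_0^{-k}$ from it gives a solution which is unbounded below. ∎

LEMMA 4. *Suppose that* (9) *holds and* (M) *fails. Then for every sufficiently large $N$, and all $k\not\equiv l\pmod N$, there is a real sequence $\xi$ of period $N$ such that*
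$$(D\xi)_j\le0\ \text{ for all }j,\qquad ((A+B)\xi)_k+(A\xi)_l>0.\tag{10}$$

*Proof.* Suppose that the conclusion fails for infinitely many $N$. We shall deduce (M). For each such $N$ take a pair for which it fails, and write $d\equiv k-l$ with $0<|d|\le N/2$. By Farkas' lemma, the second functional in (10) is a nonnegative combination of the functionals $(D\xi)_j$. Thus
$$A+B+z^dA\equiv\psi^{(N)}D\pmod{z^N-1},$$
where $\psi^{(N)}$ has nonnegative coefficients. Setting $z=1$ shows that they sum to 1.

Extend these coefficients periodically to all integers, and pass to a subsequence on which they converge pointwise. The limit is a Laurent series $\psi=\sum_j\psi_jz^j$ with $\psi_j\ge0$ and $\sum_j\psi_j\le1$. We may suppose that $d$ is constant or that $|d|\to\infty$.

If $|d|\to\infty$, comparison of coefficients gives $\psi D=A+B$. Shifting the coefficients by $d$ before passing to a limit gives another nonnegative summable series $\tilde\psi$ with $\tilde\psi D=A$. Hence $\psi+\tilde\psi=1$ on the unit circle, and nonnegativity forces $\psi$ to be constant. Setting $z=0$ in $\psi D=A+B$ gives $\psi=1/2$. Then $B=0$, which is impossible.

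So $d$ is constant, and $A+B+z^dA=\psi D$. Equivalently,
$$1-\psi=(1-z^d)\frac AD,\qquad 1-z^{-d}\psi=(1-z^{-d})\frac{A+B}{D}.\tag{11}$$
Thus $\psi$ is a rational function with no pole on the unit circle, and its Laurent series converges in an annulus about that circle. Since $A/D=(1-G)/2$, we have $\psi(1)=1$ and $\psi'(1)=d/p$.

*Suppose that $d>0$.* The derivative of $z^{-d}\psi$ at 1 is negative. Hence $|z^{-d}\psi|<1$ on a circle $|z|=s$ with $s$ slightly greater than 1. On this circle $1-z^{-d}\psi$, $1-z^{-d}$ and $A+B$ all have winding number zero. By (11), so does $D$. Therefore $D$ has no zero in $|z|\le1$, and the $g_j$ are absolutely summable.

The coefficient of $z^{j+d}$ in
$$2-2\psi=(1-z^d)(1-G)\tag{12}$$
now gives $g_j\le g_{j+d}$ for $j\ge1$. Since $g_j\to0$, all the $g_j$ are nonpositive. This contradicts $G(1)=\gamma>0$.

*Hence $d=-t$ with $t\ge1$.* By (9) and (11), $\psi$ has a pole of exact order $t$ at 0. It has $\nu$ further poles in $|z|<1$, where $\nu$ is the number of zeros of $D$ there, counted with multiplicity. Also $1-\psi$ has no zero in $|z|<1$.

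Let $t'$ be the greatest common divisor of the indices $j$ with $\psi_j>0$. Then $\psi$ is a function of $z^{t'}$, so $t'$ divides $t$. By (11), $A/D$ is a function of $z^{t'}$ as well. Since $A$ and $D$ are coprime and $A(0)=1$, both are polynomials in $z^{t'}$. The rule is reduced, so $t'=1$. It follows that $z=1$ is the only zero of $1-\psi$ in $|z|\le1$.

For $0<\lambda<1$ the function $1-\lambda\psi$ has positive real part on the unit circle. It therefore has $t+\nu$ zeros in $|z|<1$, and all of them tend to 1 as $\lambda\to1$.

- If $p<\infty$, the zero of $1-\psi$ at 1 is simple, so $t+\nu\le1$.
- If $p=\infty$, then $\psi'(1)=0$ and $\psi''(1)=\sum_j j^2\psi_j>0$. The zero is double, but one of the two nearby zeros of $1-\lambda\psi$ is real and greater than 1. Again $t+\nu\le1$.

Thus $t=1$ and $\nu=0$. Since $\psi$ has no pole on the unit circle and $D(1)\neq0$, (11) shows that $D$ has no zero on that circle either. So the $g_j$ are absolutely summable, and (12) gives
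$$g_j-g_{j+1}=2\psi_j\ge0\qquad(j\ge1).$$
Hence the $g_j$ are nonnegative, with sum $\gamma\le1$. If $g_1=1$, then $G=z$, and $A+B=D(1+G)/2$ vanishes at $-1$, contrary to (9). This proves (M) and gives the desired contradiction. ∎

We now construct problems from periodic sequences. A real sequence $\xi$ of period $N$ and a vector of signs $\varepsilon\in\{\pm1\}^N$ define a *point* $(\xi,\varepsilon)$, with errors and weights
$$e^k=\varepsilon_k\exp(A\xi)_k,\qquad w^k=\exp(B\xi)_k\qquad(k\bmod N).$$
These satisfy (4), with equality in place of proportionality. Moreover
$$w^k(e^k)^2=\exp(D\xi)_k,\qquad |w^ke^ke^l|=\exp\big[((A+B)\xi)_k+(A\xi)_l\big].\tag{13}$$

The *defect* of the point is the vector $\Delta\in\mathbb R^{N(N-1)}$ with entries
$$\Delta_{kl}=w^ke^k(e^l-e^k),\qquad k\ne l.$$
Adding a constant $c$ to $\xi$ multiplies the row $(e^1,\dots,e^N)$ by a positive number and multiplies $\Delta$ by $\exp(cD(1))$. We call this *scaling* the point. It produces every positive multiple of $\Delta$.

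Suppose that the defects of a finite collection of points sum to zero. Take the collection as $X$, and put
$$f=e^1,\qquad V=\operatorname{span}\{e^2-e^1,\dots,e^N-e^1\}.\tag{14}$$
Then (1) holds for every $k$. So $(w^k,e^k)$ is a periodic orbit of the algorithm.

LEMMA 5. *For $N$ as in Lemma* 4, *there is a finite collection $\mathcal F$ of points such that the origin is interior to the convex hull of their defects.*

*Proof.* Fix $k\neq l$, take $\xi$ as in (10), and let $\delta>0$ be the value of the second expression there. Average the defects of the points $(\tau\xi,\varepsilon)$ over all $\varepsilon$ with a prescribed value $\pm1$ of $\varepsilon_k\varepsilon_l$, and let $\tau\to\infty$.

By (13), $w^j(e^j)^2\le1$ for all $j$. The $(k,l)$ entry of the average is therefore $\pm\exp(\tau\delta)+O(1)$. The $(l,k)$ entry is bounded, because
$$|w^le^le^k|\,|w^ke^ke^l|=w^k(e^k)^2\,w^l(e^l)^2\le1.$$
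Every other entry is bounded, since its term involving two different signs averages to zero.

Thus the closure of the convex cone generated by the defects contains every coordinate vector with both signs. A dense convex subset of a Euclidean space is the whole space. So the cone itself contains these vectors, and finitely many points suffice to generate them. ∎

We use two standard consequences. The conclusion of Lemma 5 survives small changes in the points. Also, every vector in a given bounded set is a combination of the defects of $\mathcal F$ with coefficients in a fixed compact subset of $(0,\infty)$.

THEOREM 2. *Let $2<p\le\infty$. A reduced $L_p$ rule* (4) *is universally convergent if and only if* (M) *holds.*

*Proof.* Assume (M), and let $e$ and $I$ be as in Lemma 2. Fix $i$ with $e_i\ne0$ and put $\ell_k=\log u_i^k$. By (5),
$$\ell_k=\sum_{j=1}^{k-1}g_j\ell_{k-j}+b_k,\qquad b_k\to b=\log(e_i^2/S).$$
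Therefore $\ell_k=\sum_{j=1}^ka_{k-j}b_j$, where $\sum_j a_jz^j=1/(1-G)$.

If $p<\infty$, the $a_j$ are nonnegative with sum $1/(1-\gamma)$. So $\ell_k$ has a finite limit, and $i\in I$. Hence $e$ vanishes outside $I$.

If $p=\infty$, then, since $g_1>0$, the only zero of $1-G$ in $|z|\le1$ is a simple one at 1. Thus $a_j\to1/G'(1)$, and
$$\ell_k/k\to b/G'(1).\tag{15}$$
Since $\ell_k\le0$, we get $|e_i|\le\sqrt S$.

In both cases the norm of $e$ on $X$ equals $\sqrt S$, which is the least possible error on $I$. Hence $e=e^*$ and $\sqrt S=\zeta^*$. By (2) and (6), $\sigma^k\to\zeta^*$.

Conversely, suppose that the rule is universally convergent and that (M) fails. Lemma 3 gives (9). Choose a large prime $N$ such that Lemma 5 applies and $A$ vanishes at no $N$th root of unity other than 1. Then every sequence of period $N$ has the form $A\xi$ plus a constant. Small changes in $\xi$ therefore produce all small changes in the row $(e^1,\dots,e^N)$, up to a positive factor.

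We may thus perturb $\mathcal F$ so that $e^1,\dots,e^N$ are linearly independent and $e^2-e^1,\dots,e^N-e^1$ form a Tchebycheff set. Now scale the points so that their defects sum to zero. Scaling preserves both properties. Then (14) is a problem with a periodic run whose $N$ errors are distinct. This run does not converge, a contradiction. ∎

An unstable cycle would hardly be seen in computation. The next theorem shows that for finite $p$ the failure can be made insensitive to changes in both the data and the starting weights. Its hypothesis on $A$ and $A+B$ is the condition for local linear stability, as we verify in Section 3.

THEOREM 3. *Let* (4) *be a reduced $L_p$ rule with $2<p<\infty$. Suppose that $A$ and $A+B$ have no zeros in $|z|\le1$ and that* (M) *fails. Then, for some $m$ and $n$, there are nonempty open sets of problems and of starting weights for which $e^k$ approaches a cycle of at least two distinct errors, none equal to $e^*$. If $r=1$, the set of starting weights can be taken to contain $w^1\equiv1$.*

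Here a problem is specified by the values on $X$ of $f$ and of a basis of $V$.

*Proof.* Write $B/A=\sum_{t\ge1}c_tz^t$. The $c_t$ decay geometrically. Choose $N$ so large that Lemma 4 applies and $\sum_{j\ge1}|c_{jN}|<1/2$.

For each ordered pair $k\ne l$ choose $\xi^{kl}$ satisfying (10), and take the $2^N$ points $(\tau\xi^{kl},\varepsilon)$. We call these the auxiliary points. By sign symmetry and (13), their total defect stays bounded as $\tau\to\infty$. Cancel it by adding the points of $\mathcal F$, scaled by factors which stay in a compact subset of $(0,\infty)$. Finally, adjoin all cyclic shifts of all these points, counting shifts of auxiliary points as auxiliary.

The total defect is still zero, so (14) has a periodic orbit. The vectors $e^1,\dots,e^N$ are independent, because all sign patterns occur. They are rearrangements of one another and so have equal $L_p$ norms. By strict convexity, none is $e^*$.

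We show that the orbit is attracting for large $\tau$, taking equality in (4). Denote first-order variations of $\log w^k$ by $\omega^k$, and write those of $e^k$ as
$$\dot e^k=\sum_{l\ne k}\theta_l^k\,(e^l-e^k),$$
where $l$ runs over the residues modulo $N$ other than $k$. Linearizing (4) gives $A\omega=B(\dot e/e)$, whence
$$\omega^k=\sum_{t=1}^{k-1}c_t\,\dot e^{k-t}/e^{k-t}+o(1)\qquad(k\to\infty).\tag{16}$$
Linearizing (1) gives
$$\sum w_i^k(\omega_i^ke_i^k+\dot e_i^k)(e_i^l-e_i^k)=0\qquad(l\ne k).$$
Together these yield
$$R_{kk}\theta^k=-\sum_{t=1}^{k-1}c_tR_{k,k-t}\,\theta^{k-t}+o(1).\tag{17}$$
Here the matrix $R_{kh}$ depends only on $k$ and $h$ modulo $N$, and has entries
$$\sum w_i^ke_i^k\,(e_i^l-e_i^k)(e_i^j-e_i^h)/e_i^h,\qquad l\ne k,\quad j\ne h.$$

Let $h\not\equiv k$. A term $w^ke^ke^ae^b/e^h$ sums to zero over all sign patterns unless $\{a,b\}=\{k,h\}$. In that case it equals $w^k(e^k)^2$, which is at most 1 at an auxiliary point. The other points vary in a compact set. Hence $R_{kh}$ stays bounded as $\tau\to\infty$.

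On the other hand, $R_{kk}$ is a Gram matrix. By sign symmetry, the auxiliary points contribute at least
$$\sum_{l\ne k}\theta_l^2\sum_{\text{aux}}w_i^k(e_i^l)^2$$
to its quadratic form. At the points $(\tau\xi^{kl},\varepsilon)$ we have
$$w^k(e^l)^2=\frac{(w^ke^ke^l)^2}{w^k(e^k)^2}\to\infty.$$
Thus $\|R_{kk}^{-1}\|\to0$.

For a sufficiently large fixed $\tau$, (17) therefore gives
$$\|\theta^k\|\le\sum_{t=1}^{k-1}q_t\|\theta^{k-t}\|+o(1),\qquad\sum_t q_t<1.$$
Here $q_t=|c_t|$ if $N$ divides $t$, and $q_t$ is a fixed small multiple of $|c_t|$ otherwise. This inequality shows first that $\theta^k$ is bounded, and then, on taking upper limits, that $\theta^k\to0$. By (16), $\omega^k\to0$.

Every solution of the linearized iteration thus tends to zero. So the derivative of the $N$-step map, acting on $r$ consecutive weight vectors, has spectral radius less than 1. This map depends smoothly on the data. The attracting cycle therefore persists under small changes of the data, and a fixed neighborhood of its starting weights remains in its basin. The errors in the cycle remain distinct and different from $e^*$. Since Tchebycheff sets are open and dense among the data, the first assertion follows.

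Now let $r=1$. Scaling a point multiplies its errors by some $\lambda>0$ and its weights by $\lambda^{p-2}$, and (4) is invariant under this change. The effect on the iteration is the same as giving the unscaled point mass $\lambda^p$ in all least-squares sums. Since $p\ne2$, our example is therefore equivalent to one with positive masses $\mu_i$ in which $w^1\equiv1$ lies on the cycle.

Replace the $\mu_i$ by nearby rational numbers. The cycle persists and attracts the run starting from $w^1\equiv1$. Clear denominators, and replace each mass by the corresponding number of copies of the point.

The cycle is still attracting in the enlarged space of weights. Indeed, the additional variations are those which sum to zero over the copies of each point. They do not affect $e^k$ to first order, so they satisfy $A\omega=0$ and decay. A last small perturbation of the data gives the required open set of problems. ∎

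**3. Modifications and the Limits of Acceleration.** We first record the local behavior of an $L_p$ rule when $p<\infty$ and $e^*$ has no zeros.

Let $\Pi$ be the orthogonal projection on $V$ for the weights $|e^*|^{p-2}$. By (1), a variation $\omega$ of $\log w$ produces the variation $-H\omega$ of $\log|e|$, where
$$H\omega=\Pi(\omega e^*)/e^*.$$
The map $H$ is a projection of rank $n$, and its kernel contains the constants. The linearized rule is $(A+B)\omega=0$ on the range of $H$, and $A\omega=0$ on its kernel.

The rule is therefore locally convergent when $A$ and $A+B$ have no zeros in $|z|\le1$. If $m\ge n+2$, the spectral radius of the linearized iteration for the normalized weights is the largest reciprocal modulus of a zero of $A(A+B)$. We call this number the *local ratio* of the rule.

THEOREM 4. *In the family* (3) *let $2<p<\infty$, $\alpha\ge0$ and $\beta>0$.*

1. *If $\beta\le2\alpha$, that is, if $\alpha\ge(p-2)/p$, the rule is universally convergent.*
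2. *If $2\alpha<\beta<1+\alpha$, the rule converges locally whenever $e^*$ has no zeros. Nevertheless, on a nonempty open set of problems, the run started from equal weights approaches a cycle not containing $e^*$.*
3. *If $\beta\ge1+\alpha$, the rule fails on a problem with two points, from every pair of unequal starting weights.*

*In particular, the classical rule $w^{k+1}\propto|e^k|^{p-2}$ belongs to case* 2 *for $2<p<3$ and to case* 3 *for $p\ge3$.*

*Proof.* Here $A=1-\alpha z$ and $B=\beta z$, with $\alpha<1$. The rule is reduced, and
$$g_j=\tfrac12\beta\,(\alpha-\tfrac12\beta)^{j-1}.$$
Condition (M) holds exactly when $\beta\le2\alpha$. The polynomial $A+B=1-(\alpha-\beta)z$ has no zero in $|z|\le1$ exactly when $\beta<1+\alpha$. The three cases follow from Theorem 2, Theorem 3, and the first problem in Lemma 3, where $\xi_{k+1}=(\alpha-\beta)\xi_k$. ∎

The variant $\beta=2\alpha$, which Rice and Usow tested numerically, thus lies exactly on the boundary of the convergent range.

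The criterion applies as easily to rules with momentum. For $p=\infty$ consider
$$w^{k+1}\propto w^k\,|e^k|^\beta\,(w^k/w^{k-1})^\mu,\qquad \beta>0,\quad0<\mu<1.$$
Here $D=2(1-az)(1-bz)$, with $a+b=1+\mu-\beta/2$ and $ab=\mu$. The $g_j$ are all nonnegative exactly when $a$ and $b$ are real and positive, that is, when $a+b\ge2\sqrt\mu$. Also $g_2=(a+b)g_1$ and $g_{j+1}=(a+b)g_j-\mu g_{j-1}$. So (M) holds exactly when $2\sqrt\mu\le a+b\le1$. This rule is therefore universally convergent if and only if
$$2\mu\le\beta\le2(1-\sqrt\mu)^2.$$
No choice of $\beta$ is safe when $\mu>1/4$.

The last theorem limits what any universally convergent multiplicative rule can gain, however long its memory.

THEOREM 5. *Let* (4) *be a reduced, universally convergent $L_p$ rule.*

1. *Let $p=\infty$, and normalize the weights to have sum* 1. *In every run, at every point with $e_i^*\ne0$,*
$$\lim_{k\to\infty}(w_i^k)^{1/k}=(|e_i^*|/\zeta^*)^\kappa,\qquad\text{where}\quad \kappa=2\Big/\sum_j jg_j<2.$$
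*If the largest value $\rho^*$ of $|e_i^*|/\zeta^*$ below* 1 *exists and is positive, then*
$$\liminf_{k\to\infty}(\zeta^*-\sigma^k)^{1/k}\ge(\rho^*)^\kappa>(\rho^*)^2.$$

2. *Let $2<p<\infty$. The local ratio is at least $(p-2)/p$. Equality holds only for the rule $w^{k+1}\propto[w^k(e^k)^2]^{(p-2)/p}$.*

*Proof.* By Theorem 2, (M) holds.

Let $p=\infty$. In the scaling (5), the sum of the weights tends to 1, by (2), (6) and $S=(\zeta^*)^2$. The first limit then follows from (15) and $w_i^k=S^ku_i^k/(e_i^k)^2$. Since $\sum_j g_j=1$ and $g_1<1$, we have $\kappa<2$. The second assertion follows from
$$(\zeta^*)^2-(\sigma^k)^2\ge\sum w_i^k\big[(\zeta^*)^2-(e_i^*)^2\big].$$

Let $p<\infty$. The function $G$ is rational, has nonnegative coefficients, and satisfies $G(1)=\gamma<1$. On the positive axis it increases to infinity as its radius of convergence is approached. So $G(s)=1$ for some $s>1$ within that radius, and $A(s)=0$. Since
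$$1=\sum_j g_js^j\ge\gamma s,$$
the local ratio is at least $\gamma$. Equality forces $G=\gamma z$. In that case $A=1-\gamma z$ and $A+B=1+\gamma z$, and the ratio is exactly $\gamma$. ∎

Lawson's rule has $\kappa=1$, and the one-step rule $w^{k+1}\propto w^k|e^k|^\kappa$ already attains every $\kappa$ in $(0,2)$. Thus the rate $(\rho^*)^{2k}$, which Rice and Usow sought by squaring the error, is the unattained limit for all universally convergent reduced rules.

For finite $p$, the bound in Theorem 5 is imposed by global convergence. The $L_p$ rule defined by
$$A=(1-\theta z)^r,\qquad A+B=(1+\theta z)^r,\qquad \Big(\frac{1+\theta}{1-\theta}\Big)^r=p-1,\quad 0<\theta<1,$$
has local ratio $\theta$, which tends to zero as $r$ grows. By Theorems 2, 3 and 5, it has attracting cycles as soon as $\theta<(p-2)/p$.

**4. Computational Remarks.**

A. The following cycle of the classical rule can be verified directly. Let $2<p<3$, and define positive numbers by
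$$a=8^{1/(p-2)},\qquad\lambda_\pm^p=\tfrac12(1\pm8/a),\qquad\lambda_0^p=25^{2-p}.$$
Take twelve points whose rows $(e^1,e^2,e^3,e^4)$ are the four cyclic shifts of each of
$$\lambda_+(1,2,0,a),\qquad\lambda_-(1,2,0,-a),\qquad\lambda_0(2,0,0,-25).$$
Define $f$ and $V$ by (14), so that $n=3$.

With $w^1=|e^4|^{p-2}$, only five rows have $w^1e^1\ne0$. The four sums $\sum w_i^1e_i^1e_i^l$, $l=1,\dots,4$, are
$$\sum_\pm\lambda_\pm^p\big[\,8(1,2,0,\pm a)+2(2,0,\pm a,1)\,\big]+2(2,0,0,-25)=(16,16,16,16).$$
They are equal, so (1) holds. The rows $(1,2,0,\pm a)$ and $(2,0,\pm a,1)$ are independent and carry positive weight, so the least-squares solution is unique.

By cyclic symmetry the iteration visits $e^1,e^2,e^3,e^4,e^1,\dots$. These errors are distinct and have equal norms, so none is best. The example uses zero errors to keep the arithmetic short, and we make no claim about its stability or the Tchebycheff property. Theorem 3 supplies attracting cycles without zero errors, on Tchebycheff sets.

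B. The case $1\le p<2$ is related to ours by duality. The vector $y^k=w^ke^k/S^k$ has least weighted norm, for the weights $1/w^k$, among all vectors $y$ which annihilate $V$ and satisfy $\sum y_if(x_i)=1$. Passing to these variables replaces $(A,B)$ by $(A+B,-B)$, replaces $G$ by $-G$, and replaces $p$ by its conjugate exponent. It carries the classical rule for $p<2$ into the rule of Theorem 1. This accounts for the different behavior of the classical rule on the two sides of $p=2$.

C. The results concern fixed multiplicative rules on finite sets, in exact arithmetic. They do not cover rules which delete points, vary their exponents, or use line searches. If a fixed reduced rule violates (M), some such safeguard is needed before convergence on all problems can be guaranteed. If it satisfies (M), the only possible failure on a Tchebycheff set is an exactly vanishing error, the event for which Lawson and Rice and Usow introduced restarts.
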